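\documentclass[journal,letterpaper,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\bA}{{\boldsymbol{A}}}
\newcommand{\bB}{{\boldsymbol{B}}}
\newcommand{\bV}{{\boldsymbol{V}}}
\newcommand{\bW}{{\boldsymbol{W}}}
\newcommand{\bs}{{\boldsymbol{s}}}
\newcommand{\bt}{{\boldsymbol{t}}}
\newcommand{\bu}{{\boldsymbol{u}}}
\newcommand{\bv}{{\boldsymbol{v}}}
\newcommand{\bomega}{{\boldsymbol{\omega}}}
\newcommand{\blambda}{{\boldsymbol{\lambda}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\E}{\mathop{\mathbb{E}}\nolimits}
\newcommand{\vol}{\mathop{\mathrm{vol}}\nolimits}
\newcommand{\sigmae}{\sigma_{\text{e}}}
\newcommand{\sigmalb}{\sigma_{\text{lb}}}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\title{A Short Proof of the Error Formula for \\ Lattice Sampling of Signals with a Flat, \\ Isotropically Bandlimited Spectrum}
\author{Claude}
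\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the formula of Agrell and Cs\'ebfalvi for the average error variance of lattice sampling. Like the original result, it covers every dimension, lattice, and rate, for a stationary process whose spectrum is constant on a ball and zero elsewhere, reconstructed by the best linear interpolator. The process is replaced by a single tone of random frequency. The normalized error variance then becomes the probability of guessing this frequency wrongly from the samples. All aliases within the band are equally good guesses, and the shortest one is wrong exactly when the frequency lies outside the Voronoi cell of the dual lattice. This gives the formula, using only Fourier series and conditional expectation. The accompanying lower bound, with its packing and covering conditions for equality, follows.
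\end{abstract}

\section{Introduction}

A process whose spectrum fills a ball can be recovered without error from its samples on a lattice if the copies of the ball centered on the dual lattice do not overlap. The most economical lattice for perfect reconstruction is therefore the dual of the densest lattice packing, as shown by Petersen and Middleton \cite{petersen62}.

At lower rates, the copies overlap and some error remains. Agrell and Cs\'ebfalvi \cite[Th.~1]{agrell18} determined this error for a flat spectrum: the best linear interpolator loses, on average, the same fraction of the signal variance as the fraction of the ball that lies outside the Voronoi cell of the dual lattice. They deduced a lower bound for all lattices \cite[Th.~2]{agrell18}, which links low-rate sampling to sphere covering. Their proof, the only one known to us, starts from the solution of the interpolation problem for a general spectrum by K\"unsch \emph{et al.} \cite[Eq.~(13)]{kunsch05}, in which the error is an integral of a ratio of two lattice sums, and then evaluates that integral. In one dimension, the general expression also appears in \cite{matthews00}, and Kipnis \emph{et al.} \cite[Prop.~1]{kipnis16} derive it by linear estimation of each polyphase component of the signal.

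In this paper, we prove both theorems of \cite{agrell18} directly from the definition of the error, without computing an interpolation filter or using the general expression. The idea is to read both sides of the formula as error probabilities in one guessing problem. A frequency is drawn uniformly from the ball and revealed modulo the dual lattice. The normalized interpolation error is the error probability of guessing a \emph{random} alias in the ball, whereas the volume fraction is the error probability of guessing the \emph{shortest} alias. The two agree because all candidates are equally likely.

The ingredients are classical. A tone of random frequency is the textbook example of a process with a prescribed spectrum \cite{papoulis91}. The correspondence between linear combinations of samples and periodic functions of frequency is used in \cite{lloyd59}, \cite[Sec.~3.8]{stein99}, and \cite{kunsch05}. The comparison of a random guess with the best guess is familiar from the analysis of nearest-neighbor classification by Cover and Hart \cite{cover67}. Our contribution is to combine them into a direct proof.

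\section{Definitions and problem statement}

Let $\Lambda(\bB)\subset\R^d$ be the sampling lattice, generated by the rows of an invertible matrix $\bB$. (A $d$-dimensional lattice in a larger space is regarded as a lattice in its own span.) Its dual $\Lambda(\bA)$, where $\bA\triangleq 2\pi\bB^{-T}$, consists of all $\blambda$ such that $\blambda\cdot\bu\in2\pi\Z$ for every $\bu\in\Lambda(\bB)$. Two frequencies are \emph{aliases} if they differ by a vector in $\Lambda(\bA)$.

The Voronoi cell $\Omega(\bA)$ is the set of frequencies that have no shorter alias. It is a convex body, whose translates by $\Lambda(\bA)$ tile $\R^d$ with overlaps of zero volume. The packing radius $\rho(\bA)$ and the covering radius $R(\bA)$ are the radii of the largest ball inside $\Omega(\bA)$ and the smallest ball containing it, both centered at the origin \cite[Chs.~1--2]{conway99}. The Voronoi cell of $\Lambda(\bB)$ is written $\Omega(\bB)$. As in \cite{agrell18}, the sampling rate is
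\begin{align}\label{eq:rate}
r\triangleq 2\pi(\vol\Omega(\bB))^{-1/d}=(\vol\Omega(\bA))^{1/d}.
\end{align}

The signal $X(\bt)$ is a zero-mean, wide-sense stationary process with variance $\sigma^2>0$. Its spectral density is constant on the ball $\Delta\triangleq\{\bomega\in\R^d:\|\bomega\|\le\omega_0\}$, where $\omega_0>0$, and zero elsewhere. In other words,
\begin{align}\label{eq:cov}
\E\big[X(\bt)\overline{X(\bs)}\big]
=\frac{\sigma^2}{\vol\Delta}\int_\Delta e^{i\bomega\cdot(\bt-\bs)}\,d\bomega .
\end{align}

The error variance of the best linear interpolator at $\bt$ is
\begin{align}\label{eq:point}
\varepsilon(\bt)\triangleq\inf_{c}\,
\E\Big|X(\bt)-\sum_{\bu\in\Lambda(\bB)}c_{\bu}X(\bu)\Big|^2 ,
\end{align}
where finitely many weights $c_{\bu}$ are nonzero. The infimum accounts for all mean-square limits of such sums. We allow complex weights, which gives the same value as real ones because \eqref{eq:cov} is real. By stationarity, $\varepsilon$ is periodic with respect to $\Lambda(\bB)$. The problem is to find its average
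\begin{align}\label{eq:avg}
\sigmae^2\triangleq\frac{1}{\vol\Omega(\bB)}\int_{\Omega(\bB)}\varepsilon(\bt)\,d\bt .
\end{align}

We use the two basic properties of Fourier series. They are usually stated for the cubic lattice \cite[Ch.~VII]{steinweiss71} and carry over to any lattice by a linear change of variables.
\begin{itemize}
\item \emph{Orthogonality:} For every nonzero $\blambda\in\Lambda(\bA)$, the average of $e^{i\blambda\cdot\bt}$ over $\bt\in\Omega(\bB)$ is zero.
\item \emph{Completeness:} The trigonometric polynomials $p(\bv)=\sum_{\bu\in\Lambda(\bB)}c_{\bu}e^{i\bv\cdot\bu}$ are dense in $L^2(\Omega(\bA))$.
\end{itemize}

\section{The reconstruction error}

Theorems~\ref{th:main} and \ref{th:lb} below are the two theorems of \cite{agrell18}. The simplification lies in the proof of the first.

\begin{theorem}\label{th:main}
For a process with covariance \eqref{eq:cov} and any sampling lattice $\Lambda(\bB)$, the best linear interpolator has the average error variance
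\begin{align}\label{eq:main}
\sigmae^2=\sigma^2\,\frac{\vol(\Delta\setminus\Omega(\bA))}{\vol\Delta}.
\end{align}
\end{theorem}

\begin{IEEEproof}
Let $\bW$ be uniform on $\Delta$ and let $\bV\in\Omega(\bA)$ be its shortest alias, which is almost surely unique. The map $\bW\mapsto\bV$ is a translation on each of the finitely many tiles $\Omega(\bA)+\blambda$ that meet $\Delta$. Hence $\bV$ has a bounded density and, given $\bV$, the frequency $\bW$ is uniform on the finite set of \emph{candidates} $\Delta\cap(\bV+\Lambda(\bA))$. Let $\bW'$ be a second uniform draw from this set, independent of $\bW$ given $\bV$.

By \eqref{eq:cov}, the tone $\sigma e^{i\bW\cdot\bt}$ has the same second moments as $X(\bt)$, so it may replace $X(\bt)$ in \eqref{eq:point}. Its samples are $\sigma e^{i\bW\cdot\bu}=\sigma e^{i\bV\cdot\bu}$. Thus
\begin{align}\label{eq:tone}
\varepsilon(\bt)/\sigma^2=\inf_p\,\E\big|e^{i\bW\cdot\bt}-p(\bV)\big|^2 ,
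\end{align}
where $p$ ranges over the trigonometric polynomials. Among \emph{all} functions of $\bV$, the best mean-square estimate of $e^{i\bW\cdot\bt}$ is its conditional mean $g(\bV)$, where $|g|\le1$. By completeness and the bounded density of $\bV$, the variables $p(\bV)$ come arbitrarily close to $g(\bV)$ in mean square. Therefore
\begin{align}\label{eq:pair}
\varepsilon(\bt)/\sigma^2=1-\E|g(\bV)|^2=1-\E e^{i(\bW-\bW')\cdot\bt},
\end{align}
where the last step uses conditional independence. Since $\bW-\bW'\in\Lambda(\bA)$, averaging over $\bt$ and using orthogonality gives
\begin{align}\label{eq:guess}
\sigmae^2/\sigma^2=\Pr\{\bW\ne\bW'\}.
\end{align}

Finally, $\bV$ is itself a candidate, because $\|\bV\|\le\|\bW\|\le\omega_0$. All candidates are equally likely to be $\bW$, so the guess $\bV$ fails as often as the guess $\bW'$:
\begin{align}\label{eq:swap}
\Pr\{\bW\ne\bW'\}=\Pr\{\bW\ne\bV\}=\Pr\{\bW\notin\Omega(\bA)\}.
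\end{align}
The last probability is the volume ratio in \eqref{eq:main}.
\end{IEEEproof}

The lower bound is obtained by the same volume comparison as in \cite{agrell18}, which we include for completeness.

\begin{theorem}\label{th:lb}
Under the assumptions of Theorem~\ref{th:main}, every lattice of rate $r$ satisfies
\begin{align}\label{eq:lb}
\sigmae^2\ge\sigmalb^2\triangleq\sigma^2\max\left\{0,\,
1-\frac{\Gamma\!\left(\frac d2+1\right)}{\pi^{d/2}}\left(\frac{r}{\omega_0}\right)^{\!d}\right\},
\end{align}
with equality if and only if $\omega_0\le\rho(\bA)$ or $\omega_0\ge R(\bA)$.
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:rate}, \eqref{eq:main}, and $\vol\Delta=\pi^{d/2}\omega_0^d/\Gamma(d/2+1)$, the bound \eqref{eq:lb} is a rearrangement of
\begin{align}
\vol(\Delta\cap\Omega(\bA))\le\min\{\vol\Delta,\,\vol\Omega(\bA)\}.
\end{align}
Equality holds if and only if $\Delta\setminus\Omega(\bA)$ or $\Omega(\bA)\setminus\Delta$ has zero volume. Both $\Delta$ and $\Omega(\bA)$ are closures of their interiors, so each of these differences is either empty or contains an open ball. Equality is thus equivalent to $\Delta\subseteq\Omega(\bA)$ or $\Omega(\bA)\subseteq\Delta$, that is, to $\omega_0\le\rho(\bA)$ or $\omega_0\ge R(\bA)$.
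\end{IEEEproof}

\begin{example}
To illustrate the guessing problem, let $d=1$ and $\omega_0\le r\le2\omega_0$, so that $\Lambda(\bA)=r\Z$. If $|W|<r-\omega_0$, there is only one candidate. With the remaining probability $2-r/\omega_0$, there are two candidates a distance $r$ apart, and a guess fails half of the time. Hence \eqref{eq:guess} gives $\sigmae^2/\sigma^2=1-r/(2\omega_0)$, which is the fraction of $[-\omega_0,\omega_0]$ outside $[-r/2,r/2]$. Moreover, \eqref{eq:pair} gives
\begin{align}
\varepsilon(t)=\sigmae^2\,(1-\cos rt),
\end{align}
which vanishes at the samples and peaks midway between them.
\end{example}

The two criteria in \cite{agrell18} for choosing a lattice can be read off from Theorem~\ref{th:lb}. A lattice attains the bound precisely when
\begin{align}\label{eq:thresholds}
\frac{r}{\omega_0}\le\frac{(\vol\Omega(\bA))^{1/d}}{R(\bA)}
\quad\text{or}\quad
\frac{r}{\omega_0}\ge\frac{(\vol\Omega(\bA))^{1/d}}{\rho(\bA)},
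\end{align}
and both thresholds are invariant to scaling. The first is largest when $\Lambda(\bA)$ is a best covering lattice. The dual of such a lattice is therefore optimal at all rates up to its first threshold, and at that threshold only such duals are optimal. Likewise, the dual of a best packing lattice is optimal at all rates from its second threshold upward, and at that threshold only such duals are optimal. Between these two rates no lattice attains the bound, and we make no claim about which one is best.

It remains to relate the proof to \cite{kunsch05}. Let the process have any spectral density $S$ for which $\sum_{\blambda\in\Lambda(\bA)}S(\bv+\blambda)$ is bounded, and give $\bW$ the density $S/((2\pi)^d\sigma^2)$. Given $\bV=\bv$, the alias $\bv+\blambda$ then has a probability proportional to $S(\bv+\blambda)$. If $\bW'$ is drawn from the same conditional distribution, \eqref{eq:tone}--\eqref{eq:guess} hold unchanged, and writing out the probability in \eqref{eq:guess} yields
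\begin{align}\label{eq:general}
\sigmae^2=\sigma^2-\frac{1}{(2\pi)^d}\int_{\Omega(\bA)}
\frac{\sum_{\blambda}S^2(\bv+\blambda)}{\sum_{\blambda}S(\bv+\blambda)}\,d\bv ,
\end{align}
with $0/0$ read as $0$. This is the result that \cite{agrell18} imports from \cite{kunsch05}, so \eqref{eq:guess} is its probabilistic form. The earlier route consists of deriving \eqref{eq:general}, finding the support of the integrand, and evaluating the integral. In the proof above, \eqref{eq:general} is never formed, because the symmetry argument \eqref{eq:swap} identifies the probability without calculating it.

\section{Conclusions}

For a spectrum that is flat on a ball and zero elsewhere, the normalized average error of best linear interpolation from lattice samples equals the probability of confusing a random frequency with one of its aliases. This probability does not depend on which alias in the band is guessed. A random guess gives the interpolation error and the shortest guess gives the volume fraction outside the Voronoi cell, which proves the formula of Agrell and Cs\'ebfalvi for every lattice, dimension, and rate. Their lower bound and its packing and covering thresholds follow by comparing two volumes.

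\end{document}
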